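# Optimal Aliasing Bounds for Agnostic Linear Prediction from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best instantaneous linear predictor of a stationary target from stationary features, when each signal is seen only through window averages with its own period. No linear model is assumed to hold. The aliasing error in the guarantee of Bhowmik, Ghosh and Koyejo is governed by the longest of all the periods. We show that the target's period plays no part in the unavoidable error. With bounded spectra, bounded fourth moments and a nonsingular feature covariance, the optimal loss can be approached up to a factor $1/(1-\eta)$, with no additive aliasing term, whenever a leakage coefficient $\eta$ of the features is below one. This factor is best possible. For Gaussian processes with Gaussian spectral tails and polynomial covariance decay, we determine the minimax excess loss up to constants, uniformly in the feature periods. The matching lower bound fixes the target's period, requires the class's eigenvalue bound to be small enough, and excludes very short records. The minimax result extends to random fields.

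## I Introduction

Economic, climate and health series usually reach the analyst as averages over reporting windows, and the windows differ between series. Bhowmik, Ghosh and Koyejo [1] asked how well such data determine the minimiser $\beta^*$ of

$$L(\beta)=E\,|x(t)^\top\beta-y(t)|^2 .$$

Let feature $x_j$ be averaged with period $T_j$ and the target with period $T_y$. Suppose that all spectra have Gaussian decay beyond a frequency $\omega_0$. Their main guarantee, Theorem 2 of [1], has the form

$$L(\hat\beta)\le(1+\xi_1)\Big[L(\beta^*)+\xi+e^{-O((\omega_s-2\omega_0)^2)}\Big],\qquad \omega_s=\frac{2\pi}{\max\{T_y,T_1,\dots,T_d\}}. \tag{1}$$

The term $\xi$ becomes small when the record length $T_0$, the number $N$ of locations and the number of sampled frequencies are large. Two losses remain. The factor $1+\xi_1$ reflects residual power outside $[-\omega_0,\omega_0]$. The aliasing term is useful only if $\omega_s>2\omega_0$, so a single slowly reported target can make the bound vacuous.

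**Contributions.** Let $\nu=\pi/\max_{j\le d}T_j$ be the Nyquist frequency of the slowest *feature*. The feature covariance is assumed nonsingular throughout.

1. With bounded spectra and fourth moments, the additive aliasing term can be removed. The remaining factor is $1/(1-\eta)$, provided $\eta<1$, where $\eta$ depends only on the features and their periods. This factor is optimal for every choice of periods (Theorems 1 and 2).
2. Alternatively, given a bound on $|\beta^*|$, the multiplicative factor can be removed. Under the spectral envelope $e^{-a(|\omega|-\omega_0)_+^2}$, the remaining error is $O(\nu^{-6}e^{-2a(\nu-\omega_0)_+^2})$, whatever $T_y$ is (Theorem 1).
3. For Gaussian processes with this envelope and covariances decaying as $|t|^{-s}$, $s\ge1$, the minimax excess loss has order
$$(NT_0)^{-2s/(2s+1)}+T_0^{-2s}+\nu^{-6}e^{-2a(\nu-\omega_0)_+^2}.$$
The lower bound holds for fixed $T_y$, a small enough eigenvalue bound in the class, and $T_0\gtrsim\nu+\sqrt{\log N}$ (Theorem 3). Theorem 4 treats fields.

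The periods need not be commensurate, and no Diophantine condition is imposed.

**Related work.** Sims [2] and Geweke [3] analysed the bias that sampling and averaging cause in distributed lag regression. The closest precedent for our conclusion about $T_y$ is the observation of Ghysels, Santa-Clara and Valkanov [4] that this bias disappears as the regressors alone are sampled more finely. Similarly, van Haren et al. [5] identify a frequency response beyond the Nyquist frequency of a slow output from a fast input. Chambers [6] treats parametric models with mixed frequency data, and Agbeyegbe [7] bounds the aliasing error of a single sampled spectrum. To our knowledge, neither the optimal factor nor the minimax excess loss was known for the problem of [1].

Several of our tools are borrowed. Undoing a box filter by summation, at a cost governed by tail decay, is familiar from density deconvolution [8, 9]. Lemma 1(a) is the classical quasi-optimality argument for Petrov–Galerkin methods [10], and optimal approximation factors for other projected equations appear in [11, 12]. We also use flat-top tapers [13], medians of means [14] and two-point lower bounds [15].

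## II Frequency Domain Formulation

The setting is as follows.

(i) The real signals $z_j=x_j$ ($j\le d$) and $z_y=y$ are measurable, centred and jointly weakly stationary, with
$$\rho_{ji}(t)=E[z_j(u+t)z_i(u)]=\int e^{\iota\omega t}P_{ji}(\omega)\,d\omega .$$
We use the spectral representation $z_i(t)=\int e^{\iota\omega t}dZ_i(\omega)$. The matrix $\Sigma=E[x(t)x(t)^\top]$ is nonsingular. Unless stated otherwise, $j$ indexes a feature and $i$ indexes a feature or the target.

(ii) At each of $N$ independent, identically distributed locations we observe
$$\bar z_i[m]=\frac1{T_i}\int_{mT_i}^{(m+1)T_i}z_i(t)\,dt$$
for all windows inside $[-T_0,T_0]$. The unit of time is chosen so that all periods are at most $1$, and $T_0\ge4$. Put $\nu_i=\pi/T_i$, so that $\nu=\min_{j\le d}\nu_j\ge\pi$.

(iii) The spectral densities are bounded, and $\sup_tE|z_i(t)|^4<\infty$. The Schwartz covariances and sub-Gaussian signals of [1] satisfy this condition.

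(iv) For the minimax result only, fix $a,\Gamma,\lambda>0$, $\omega_0\ge0$ and $s\ge1$, and set
$$G(\omega)=e^{-a(|\omega|-\omega_0)_+^2},\qquad A=\nu^{-3}G(\nu).$$
The class $\mathcal P$ consists of the jointly Gaussian processes with $P_{ii}\le G$, with $\Sigma\succeq\lambda I$, and with all auto- and cross-covariances bounded in modulus by $\Gamma(1+|t|)^{-s}$.

### IIa Weighted normal equations

Let $\langle\omega\rangle_j$ be the distance from $\omega$ to $2\nu_j\mathbb Z$, and define

$$U_j(\omega)=\frac{\sin(\omega T_j/2)}{\omega T_j/2},\qquad w_j(\omega)=\frac{\langle\omega\rangle_j^2}{\omega^2}=\frac{U_j(\omega)^2}{U_j(\langle\omega\rangle_j)^2}.$$

Thus $0\le w_j\le1$, and $w_j=1$ on $[-\nu_j,\nu_j]$. We use $\tilde x_j(t)=\int w_j(\omega)e^{\iota\omega t}dZ_j(\omega)$ as an instrument for $x_j$. Put

$$S_{ji}=E[\tilde x_j(t)z_i(t)]=\int w_jP_{ji},\qquad S=(S_{ji})_{j,i\le d},\qquad b=(S_{jy})_{j\le d}.$$

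The normal equations are replaced by $S\beta=b$. The *leakage* of the features is

$$\eta=\sup_{v\ne0}\frac{E|v^\top(x(t)-\tilde x(t))|^2}{E|v^\top x(t)|^2}\le\frac1{\lambda_{\min}(\Sigma)}\sum_{j\le d}\int_{|\omega|>\nu_j}P_{jj}.$$

If the features share one period, then $\eta<1$ automatically, because their common weight is positive almost everywhere.

### IIb The estimator

For a differentiable feature,
$$E\Big[x_j'(t)\int_t^{t+u}z_i(v)\,dv\Big]=\rho_{ji}(0)-\rho_{ji}(-u).$$
The integral is observed exactly when its endpoints lie on the grid of $z_i$, however coarse that grid is. Only the feature needs to be interpolated. The estimator implements this identity, with a real parameter $R\le T_0/4$ and an integer $M$ satisfying $1\le M\le R$.

*Integration.* Let $\tau_i\in(1/2,1]$ be the largest multiple of $T_i$ not exceeding $1$. Let
$$F_M(u)=\Big|\frac1M\sum_{l=0}^{M-1}e^{\iota lu}\Big|^2 .$$
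Then $0\le F_M\le1=F_M(0)$, and $F_M$ has mean $1/M$ over a period. Write $\Phi(u)=\cos(2Mu)F_M(u)=\sum_l\Phi_le^{\iota lu}$. The coefficients $\Phi_l$ are nonnegative, sum to one, and vanish unless $M<|l|<3M$. Define
$$J_i[n]=\sum_l\Phi_l\int_{n\tau_i}^{(n+l)\tau_i}z_i(t)\,dt .$$

*Differentiation.* Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $H_j=U_j^{-2}$ on $(-\nu_j,\nu_j)$ and $H_j=0$ elsewhere. Define
$$\kappa_j(t)=\frac{\varphi(t/R)}{2\pi}\int H_j(\omega)e^{\iota\omega t}d\omega,\qquad D_j(t)=\sum_m(\bar x_j[m]-\bar x_j[m-1])\,\kappa_j(t-mT_j).$$

*Combination.* Given a real even trigonometric polynomial $Q(u)=\sum_{|n|\le R}q_ne^{\iota nu}$ with $0\le Q\le1$, each location supplies
$$V_{ji}=\sum_nq_n\,D_j(n\tau_i)\,J_i[n].$$
This uses only windows inside $[-4R,4R]$. We form $\hat S_{ji}$ in one of two ways.

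- **Median version.** Take $Q\equiv1$ and $R=M$. Form $g$ disjoint groups of $\lfloor N/g\rfloor$ locations, and take the median of the group means of $V_{ji}$.
- **Mean version.** Take $R=T_0/4$ and average $V_{ji}$ over all locations, using
$$Q(u)=1-\prod_{k=-1}^{1}\big(1-F_{\lceil R/3\rceil}(u-k\theta)\big),\qquad\theta=2\nu_j\tau_i .$$

The last polynomial has degree less than $R$ and satisfies $Q^2\le Q\le\sum_{k=-1}^1F_{\lceil R/3\rceil}(\cdot-k\theta)$. Hence, for every value of $\theta$,

$$Q(0)=Q(\pm\theta)=1,\qquad\sum_nq_n^2\le9/R. \tag{2}$$

This is the step that makes our bounds independent of the arithmetic of the periods.

Finally, let $\hat S=(\hat S_{ji})_{j,i\le d}$ and $\hat b=(\hat S_{jy})_{j\le d}$, and choose
$$\hat\beta\in\arg\min_{|\beta|\le B}|\hat S\beta-\hat b| .$$

### IIc Main results

**Theorem 1.** *Assume (i)–(iii). Let $\delta\in(0,1)$ and $g=\lceil8\log(d(d+1)/\delta)\rceil\le N$. Use the median version with $M=\lfloor\min\{T_0/4,(N/g)^{1/4}\}\rfloor$. There is a constant $C$, depending on the process and the periods but not on $N,T_0,\delta$, such that the following hold with probability at least $1-\delta$.*

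*(a) If $\eta<1$, $B=\infty$ and $M\ge C$, then*
$$L(\hat\beta)\le\frac{L(\beta^*)}{1-\eta}+\frac CM .$$

*(b) If $|\beta^*|\le B<\infty$, then, for any value of $\eta$,*
$$L(\hat\beta)-L(\beta^*)\le4\min\Big\{B\epsilon,\frac{\epsilon^2}{\lambda_{\min}(\Sigma)}\Big\},\qquad\epsilon=d(1+B)\Big(\alpha+\frac CM\Big),$$
*where $\alpha=\max_{j,i}\int(1-w_j)|P_{ji}|$. If all $P_{ii}\le G$, then $\alpha\le C'A$, with $C'$ depending only on $a$ and $\omega_0$.*

**Theorem 2.** *Fix $d$, any periods, $\eta_0\in(0,1)$ and $1\le\gamma<1/(1-\eta_0)$. There exist $\xi>0$ and two Gaussian processes satisfying (i) and (iii), with Schwartz covariances and $\eta\le\eta_0$, that have the following property. For all $N,T_0$ and every estimator, under one of the two processes,*
$$\Pr\big[L(\hat\beta)>\gamma L(\beta^*)+\xi\big]\ge\tfrac12 .$$

**Theorem 3.** *(a) Use the mean version with $M=\lfloor\min\{T_0/4,(NT_0)^{1/(2s+1)}\}\rfloor$ and $B=\sqrt d\,\Gamma/\lambda$. Then*
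$$\sup_{\mathcal P}E[L(\hat\beta)-L(\beta^*)]\le C\Big[(NT_0)^{-\frac{2s}{2s+1}}+T_0^{-2s}+A^2\Big],$$
*where $C$ depends only on $d,a,\omega_0,\Gamma,s,\lambda$.*

*(b) There is $\lambda_0=\lambda_0(a,\Gamma,s)>0$ such that, if $\lambda\le\lambda_0$, every estimator satisfies*
$$\sup_{\mathcal P}E[L(\hat\beta)-L(\beta^*)]\ge c\Big[(NT_0)^{-\frac{2s}{2s+1}}+\big(T_0+\nu+\sqrt{\log N}\big)^{-2s}+A^2\Big],$$
*where $c>0$ depends only on the same parameters and on $T_y$.*

*In particular, the two bounds match when $T_0\ge\max\{\nu,\sqrt{\log N}\}$.*

For fields on $\mathbb R^p$, let $z_i$ be averaged over the boxes of a grid through the origin with sides $T_{i,1},\dots,T_{i,p}\le1$, and observed inside $[-T_0,T_0]^p$. Define $\mathcal P$ with the envelope $\prod_lG(\omega_l)$. Let $\nu$ and $\nu'$ be the smallest and largest values of $\pi/T_{j,l}$ over all features and axes.

**Theorem 4.** *For $s\ge p$, both bounds of Theorem 3 hold for fields, with the first term replaced by $(NT_0^p)^{-2s/(2s+p)}$. In the middle term of the lower bound, $\nu$ is replaced by $\nu'$. The constants also depend on $p$, and $c$ depends on the sides of the target's boxes. The upper bound is attained by a tensor product form of the estimator.*

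## III Proofs of Main Results

The positive constants $c,C$ may change from line to line, with the dependence allowed by the statement being proved. We write $\hat\kappa(\omega)=\int\kappa(t)e^{-\iota\omega t}dt$. We will repeatedly use

$$L(\beta)-L(\beta^*)=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*),\qquad|P_{ji}|^2\le P_{jj}P_{ii},\qquad\sum_kU_j(u+2k\nu_j)^2=1 .$$

Three lemmas are shared by the upper bounds.

**Lemma 1.** *(a) If $\eta<1$, then $S$ is invertible and $\beta^\circ=S^{-1}b$ satisfies $L(\beta^\circ)\le L(\beta^*)/(1-\eta)$.*

*(b) If $|\beta^*|\le B<\infty$ and $\epsilon\ge d(1+B)\max_{j,i}|\hat S_{ji}-\rho_{ji}(0)|$, then*
$$L(\hat\beta)-L(\beta^*)\le4\min\{B\epsilon,\ \epsilon^2/\lambda_{\min}(\Sigma)\}.$$

*Proof.* (a) By Cauchy–Schwarz, $v^\top Sv\ge(1-\sqrt\eta)\,v^\top\Sigma v$, so $S$ is invertible. Put $v=\beta^*-\beta^\circ$, $u=v^\top x$ and $r=y-x^\top\beta^\circ$. In $L^2$, the variable $r-u=y-x^\top\beta^*$ is orthogonal to $u$, and $r$ is orthogonal to every $\tilde x_j$. Therefore
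$$\|u\|^2=\langle u,r\rangle=\langle v^\top(x-\tilde x),r\rangle\le\sqrt\eta\,\|u\|\,\|r\|.$$
It follows that $L(\beta^*)=\|r\|^2-\|u\|^2\ge(1-\eta)L(\beta^\circ)$.

(b) On the ball $|\beta|\le B$, the vectors $\hat S\beta-\hat b$ and $\Sigma(\beta-\beta^*)$ differ by at most $\epsilon$. Hence
$$|\Sigma(\hat\beta-\beta^*)|\le|\hat S\hat\beta-\hat b|+\epsilon\le|\hat S\beta^*-\hat b|+\epsilon\le2\epsilon .$$
Both bounds follow, the first because $|\hat\beta-\beta^*|\le2B$. ∎

The error caused by truncating the differentiation filter is measured by
$$\ell_j(\omega)=U_j(\omega)^2\sum_k|\hat\kappa_j-H_j|(\omega-2k\nu_j).$$

**Lemma 2.** *Put $\delta_j(u)=\big||u|-\nu_j\big|$. For each integer $r\ge2$,*
$$|\hat\kappa_j(u)-H_j(u)|\le C_r\,(1+R\,\delta_j(u))^{-r}. \tag{3}$$
*Moreover,*
$$\int\ell_j\le\frac CR,\qquad\int\ell_jG\le C(A+R^{-s}),\qquad\int(1-w_j)G\le CA. \tag{4}$$
*None of the constants depends on $R$ or on the periods.*

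*Proof.* Write $\varphi(t)=\int\psi(v)e^{\iota vt}dv$. The function $\psi$ is Schwartz and has integral one. Its moments of positive order vanish, because $\varphi$ is constant near zero. Also $\hat\kappa_j=H_j*\psi_R$, where $\psi_R(v)=R\psi(Rv)$. In particular, $\hat\kappa_j$ is uniformly bounded.

Fix $u$ with $\delta_j(u)>0$. On $(-\nu_j,\nu_j)$, the function $H_j$ is a fixed smooth function of $\omega/\nu_j$, and outside this interval it vanishes. So within distance $\delta_j(u)$ of $u$, its derivative of order $l$ is at most $C_l\delta_j(u)^{-l}$ in modulus.

Consequently $v\mapsto H_j(u-v)$ differs from its Taylor polynomial of degree $r-1$ by at most $C_r|v/\delta_j(u)|^r$. For $|v|<\delta_j(u)$ this is Taylor's theorem. For larger $|v|$, the function and the polynomial each obey the bound. Integration against $\psi_R$ gives an error of at most $C_r(R\delta_j(u))^{-r}$. Together with boundedness, this proves (3).

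Substituting $u=\omega-2k\nu_j$ gives $\int\ell_j=\int|\hat\kappa_j-H_j|\le C/R$. Since $G$ is nonincreasing in $|\omega|$, the same substitution gives
$$\int\ell_jG\le\int|\hat\kappa_j-H_j|(u)\,G(\langle u\rangle_j)\,du .$$
Take $r\ge2s$ in (3). The region $\delta_j(u)>R^{-1/2}$ contributes at most $CR^{-(r+1)/2}\le CR^{-s}$. The remaining region contributes at most $CG(\nu_j-R^{-1/2})/R$, which we bound in two cases.

- If $R\ge\nu_j^3$, use $G(\nu_j-1/\nu_j)\le e^{2a}G(\nu_j)$. The contribution is at most $C\nu_j^{-3}G(\nu_j)\le CA$.
- If $R<\nu_j^3$, it is at most $CG(\nu_j-1)\le C\nu_j^{-3s}\le CR^{-s}$.

For the last estimate in (4), note that
$$1-w_j(\omega)=\frac{4\nu_j(\omega-\nu_j)}{\omega^2}\qquad(\nu_j\le\omega\le2\nu_j). \tag{5}$$
Thus $1-w_j(\nu_j+v)\le4v/\nu_j$ for all $v\ge0$. If $\nu_j\ge2\omega_0$, then $G(\nu_j+v)\le G(\nu_j)e^{-a\nu_jv}$, so the integral is at most $C\nu_j^{-3}G(\nu_j)\le CA$. If $\nu_j<2\omega_0$, then $A$ is bounded below, and the estimate follows from $\int G<\infty$. ∎

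**Lemma 3.** *Let $\theta=2\nu_j\tau_i$ and $W(\omega)=U_j(\omega)^2\sum_kQ(k\theta)\hat\kappa_j(\omega-2k\nu_j)$. Then*
$$EV_{ji}=\int\big(1-\Phi(\tau_i\omega)\big)\,W(\omega)\,P_{ji}(\omega)\,d\omega. \tag{6}$$
*Almost everywhere, $|W-w_j|\le\ell_j$ in the median version, and $|W-1|\le\ell_j+2(1-w_j)$ in the mean version.*

*Proof.* Direct integration gives
$$\bar x_j[m]-\bar x_j[m-1]=\int\iota\omega T_j\,U_j(\omega)^2e^{\iota\omega mT_j}\,dZ_j(\omega).$$
Poisson summation applies because $\kappa_j$ is smooth and compactly supported. It yields
$$D_j(t)=\int\iota\omega\,U_j(\omega)^2\sum_k\hat\kappa_j(\omega-2k\nu_j)\,e^{\iota(\omega-2k\nu_j)t}\,dZ_j(\omega). \tag{7}$$
Also,
$$J_i[n]=\int e^{\iota\omega n\tau_i}\,\frac{\Phi(\tau_i\omega)-1}{\iota\omega}\,dZ_i(\omega).$$
The integrand of (7) at $t=n\tau_i$, multiplied by the conjugate of this integrand, equals
$$(1-\Phi(\tau_i\omega))\,U_j(\omega)^2\sum_k\hat\kappa_j(\omega-2k\nu_j)\,e^{-\iota nk\theta}.$$
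Summing against $q_n$ proves (6).

Replacing $\hat\kappa_j$ by $H_j$ changes $W$ by at most $\ell_j$. The result is $Q(k\theta)w_j(\omega)$, where $k$ is the integer nearest to $\omega/(2\nu_j)$. This settles the median version. In the mean version, (2) gives $Q(k\theta)=1$ for $|\omega|<3\nu_j$. For larger $|\omega|$ we have $w_j\le1/9$, so $0\le1-Q(k\theta)w_j\le1\le2(1-w_j)$. ∎

### IIIa Proof of Theorem 1

Lemma 3, the bound $|\Phi|\le F_M$ and the boundedness of $P_{ji}$ give
$$|EV_{ji}-S_{ji}|\le C\int\ell_j+C\int F_M(\tau_i\omega)\,w_j(\omega)\,d\omega\le\frac CM .$$
For the first integral we used (4) with $R=M$. For the second, split the line into periods of $F_M(\tau_i\,\cdot)$. Its mean on each period is $1/M$, and the suprema of $w_j\le\min\{1,\nu_j^2/\omega^2\}$ over these periods are summable.

In this version $V_{ji}=D_j(0)J_i[0]$. The $2\nu_j$-periodic extension of $U_j^{-2}$ from $[-\nu_j,\nu_j]$ is continuous and piecewise smooth, so its Fourier coefficients are $O(m^{-2})$. Therefore $\sum_m|\kappa_j(mT_j)|\le C$, uniformly in $R$. Minkowski's inequality and (iii) give $\|D_j(0)\|_{L^4}\le C$ and $\|J_i[0]\|_{L^4}\le CM$. Hence $\operatorname{Var}V_{ji}\le CM^2$.

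Each group contains at least $M^4$ locations. By Chebyshev's inequality, a group mean is within $C/M$ of $EV_{ji}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-g/8}$. A union bound over the $d(d+1)$ entries shows that, with probability at least $1-\delta$,
$$\max_{j,i}|\hat S_{ji}-S_{ji}|\le C/M .$$

Work on this event. If $\eta<1$ and $M$ is large, then $\hat S$ is invertible and $|\hat S^{-1}\hat b-\beta^\circ|\le C/M$. Since $L$ is quadratic, Lemma 1(a) gives (a). Part (b) follows from Lemma 1(b) and $|S_{ji}-\rho_{ji}(0)|\le\alpha$. The bound on $\alpha$ is the last estimate in (4). ∎

### IIIb Proof of Theorem 2

We first construct spectra that aggregation cannot distinguish.

**Lemma 4.** *Let $f\ge0$ be smooth, even and compactly supported in $\{\nu_j<|\omega|<2\nu_j\}$. Define an even function $f^\flat$, supported in $\{0<|\omega|<\nu_j\}$, by*
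$$f^\flat(2\nu_j-\omega)=w_j(\omega)f(\omega),\qquad\nu_j<\omega<2\nu_j .$$
*Centred Gaussian processes with spectral densities $f$ and $f^\flat$ have identically distributed sequences of $T_j$-averages. Their variances are $\int f$ and $\int w_jf$.*

*Proof.* The covariance of the averages at lag $m$ is $\int U_j(\omega)^2\cos(mT_j\omega)f(\omega)\,d\omega$. The substitution $\omega\mapsto2\nu_j-\omega$ preserves the cosine, and $U_j(\omega)^2=w_j(\omega)U_j(2\nu_j-\omega)^2$ on $(\nu_j,2\nu_j)$. The same substitution gives $\int f^\flat=\int w_jf$. ∎

Let $u$ be Gaussian with variance $1-\eta_0$ and a smooth spectral density compactly supported in $(-\pi,\pi)$. Set $y=u$ and $x_1=u+h$, and let $x_2,\dots,x_d$ be independent copies of $u$. The Gaussian process $h$ is independent of the rest.

In the first model, $h$ has a density $f$ as in Lemma 4, with $j=1$ and $\int f=\eta_0$. In the second, it has density $f^\flat$. The data have the same law in both models. The leakages are $\int(1-w_1)^2f\le\eta_0$ and $0$ respectively. With $e_1$ the first coordinate vector, the loss in either model is
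$$L(\beta)=(1-\eta_0)|\beta-e_1|^2+\operatorname{Var}(h)\,\beta_1^2 .$$

In the first model, $L(\beta^*)=\eta_0(1-\eta_0)$ and $L(e_1)=\eta_0>\gamma L(\beta^*)$. So there are $r,\xi_0>0$, independent of the shape of $f$, such that $L(\beta)>\gamma L(\beta^*)+\xi_0$ whenever $|\beta-e_1|\le r$.

In the second model, $L(\beta^*)\le\sigma^2:=\int w_1f$. Concentrating $f$ near $\pm2\nu_1$ makes $\sigma^2$ arbitrarily small. Choose $f$ and $0<\xi\le\xi_0$ with $\gamma\sigma^2+\xi\le(1-\eta_0)r^2$. Then $L(\beta)\le\gamma L(\beta^*)+\xi$ forces $|\beta-e_1|\le r$.

No $\beta$ therefore meets the bound in both models. An estimator has the same distribution in both, so it fails with probability at least $1/2$ in one of them. ∎

### IIIc Proof of Theorem 3

**Lemma 5.** *In the mean version, $\operatorname{Var}V_{ji}\le CM/R$ on $\mathcal P$, uniformly in the periods.*

*Proof.* Write $D_n=D_j(n\tau_i)$ and $J_n=J_i[n]$, with covariance matrices $C^D$ and $C^J$. Consider the tensor $\mathsf t=\sum_nq_nD_n\otimes J_n$ in $L^2\otimes L^2$. By Isserlis' formula, $\operatorname{Var}V_{ji}$ equals $\|\mathsf t\|^2$ plus the inner product of $\mathsf t$ with its transpose. Hence
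$$\operatorname{Var}V_{ji}\le2\sum_{n,n'}q_nq_{n'}C^D_{nn'}C^J_{nn'}\le2\|C^D\|_{\rm op}\,\max_nC^J_{nn}\,\sum_nq_n^2. \tag{8}$$
The second inequality is the Schur product theorem applied to $\|C^D\|_{\rm op}I-C^D$ and $C^J$.

Each $J_n$ is a convex combination of signed integrals over intervals of length at most $3M$. Since $P_{ii}\le1$, Plancherel's theorem gives $C^J_{nn}\le6\pi M$. In view of (2), it remains to show that $\|C^D\|_{\rm op}\le C$.

If $|u|\le3\nu_j/2$, then $\langle u\rangle_j\ge|u|/3$. If $|u|>3\nu_j/2$, then $\delta_j(u)\ge|u|/3$ and $H_j(u)=0$. Together with (3) and the boundedness of $\hat\kappa_j$, these facts give
$$\sup_\omega\sum_k|\hat\kappa_j(\omega-2k\nu_j)|\le C,\qquad\frac{|\hat\kappa_j(u)|}{(1+\langle u\rangle_j)^2}\le\frac C{(1+|u|)^2}. \tag{9}$$
Moreover $\omega^2G(\omega)\le C(1+|\omega|)^{-4}$ and $\nu_j\ge\pi$, so
$$\sum_k(u+2k\nu_j)^2\,G(u+2k\nu_j)\le C(1+\langle u\rangle_j)^{-2}.$$

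For a real finitely supported sequence $v$, put $\check v(u)=\sum_nv_ne^{\iota nu}$. Use (7), apply Cauchy–Schwarz in $k$ with weights $|\hat\kappa_j(\omega-2k\nu_j)|$, and substitute $u=\omega-2k\nu_j$. This gives
$$\begin{aligned}\operatorname{Var}\sum_nv_nD_n&\le C\int|\hat\kappa_j(u)|\,|\check v(\tau_iu)|^2\sum_k(u+2k\nu_j)^2G(u+2k\nu_j)\,du\\&\le C\int\frac{|\check v(\tau_iu)|^2}{(1+|u|)^2}\,du\le C|v|^2 .\end{aligned}$$
The last step is Parseval's identity on each interval of length $2\pi/\tau_i\in[2\pi,4\pi)$. ∎

**Upper bound.** By (6),
$$EV_{ji}-\rho_{ji}(0)=\int(1-\Phi(\tau_i\omega))(W-1)P_{ji}\,d\omega-\sum_l\Phi_l\,\rho_{ji}(l\tau_i).$$
Lemmas 2 and 3 bound the integral by $C(A+R^{-s})$. The sum is at most $CM^{-s}$ in modulus, because every lag in it exceeds $M/2$ in modulus. By Lemma 5 and $M\le R$,
$$E|\hat S_{ji}-\rho_{ji}(0)|^2\le C\Big(A^2+M^{-2s}+\frac M{NT_0}\Big).$$
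On $\mathcal P$ we have $|\beta^*|\le\sqrt d\,\Gamma/\lambda=B$. Lemma 1(b) and the choice of $M$ prove (a).

**Lower bound.** Let $P_0(\omega)=c_0e^{-a\omega^2}$, whose covariance is $\rho_0(t)=c_0\sqrt{\pi/a}\,e^{-t^2/(4a)}$. Choose $c_0\le1/2$ so that $2\rho_0(t)\le\Gamma(1+|t|)^{-s}$. Then also $2P_0\le G$. Put $\lambda_0=\rho_0(0)$.

Fix a feature $j$ with $\nu_j=\nu$. In the models below, every other feature has density $P_0$ and is independent of all remaining signals. All the models have $\Sigma\succeq\lambda_0I$, so the excess loss is at least $\lambda_0|\hat\beta-\beta^*|^2$.

*Step 1: the aliasing term.* Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(1,2)$, and set
$$f(\omega)=c_1G(\nu)\,\chi\big(\nu(|\omega|-\nu)\big).$$
Its support lies in $\{\nu<|\omega|<2\nu\}$. Since $G(\nu+2/\nu)\ge e^{-5a}G(\nu)$, both $f$ and $f^\flat$ are at most $G/2$ when $c_1$ is small. Their derivatives of order $l$ have $L^1$ norm at most $C_lc_1\nu^{l-1}G(\nu)\le C_l'c_1$. Integration by parts shows that, for a small $c_1$ independent of $\nu$, their covariances are at most $\frac12\Gamma(1+|t|)^{-s}$ in modulus.

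Let $y=u$ and $x_j=u+h$, where $u$ has density $P_0$ and the independent process $h$ has density $f$ or $f^\flat$. Both Gaussian models belong to $\mathcal P$. By Lemma 4 they give the same law to the data.

By (5), $1-w_j\ge\nu^{-2}$ on the support of $f$. The two variances of $h$ therefore differ by at least $\nu^{-2}\int f\ge cA$. They are bounded, and $\beta_j^*=\lambda_0/(\lambda_0+\operatorname{Var}h)$. So the two values of $\beta_j^*$ also differ by at least $cA$. Every estimator has expected excess loss at least $cA^2$ in one of the two models.

*Step 2: a signal hidden by the target's windows.* Let $M\ge1$ now denote a real number, to be chosen below. Put
$$K(t)=\mu\cos(2\pi t/T_y)\,\varphi(t/M),\qquad\mu=c_2M^{-s}.$$
Let $x_j,x^\dagger,\zeta$ be independent Gaussian processes with density $P_0$. We compare
$$\mathsf H_0:\ y=K*x^\dagger+\zeta,\qquad\qquad\mathsf H_1:\ y=K*x_j+\zeta .$$

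Since $s\ge1$, we have $\|K\|_1\le2c_2\le1$ for small $c_2$, so $P_{yy}\le2P_0\le G$. Both $K$ and $K*K$ are bounded by $\mu$ and vanish outside $[-2M,2M]$. Their convolutions with $\rho_0$ are therefore bounded by $C\mu$ everywhere, and by $C\mu e^{-ct^2}$ for $|t|\ge4M$. For small $c_2$, they are at most $\frac12\Gamma(1+|t|)^{-s}$ in modulus. Since $\rho_{yy}=\rho_0+K*K*\rho_0$ and $\rho_{yj}$ is $0$ or $K*\rho_0$, both models belong to $\mathcal P$.

Under $\mathsf H_0$ we have $\beta^*=0$. Under $\mathsf H_1$ we have $\beta_j^*=(K*\rho_0)(0)/\lambda_0$. By dominated convergence,
$$(K*\rho_0)(0)/\mu\longrightarrow2\pi P_0(2\pi/T_y)>0\qquad(M\to\infty).$$
So the two parameters differ by at least $cM^{-s}$ once $M$ exceeds a constant.

*Step 3: the information in the data.* Let $X$ and $Y$ be the vectors of observed averages of $x_j$ and $y$ at one location. Their marginal laws agree in the two models, and they are independent under $\mathsf H_0$. Let $C_X,C_Y,C_{XY}$ be the covariance blocks under $\mathsf H_1$, and let $r_l$ be the canonical correlations. Put
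$$\Delta=\sum_lr_l^2=\operatorname{tr}\big(C_Y^{-1}C_{YX}C_X^{-1}C_{XY}\big).$$
The Kullback–Leibler divergence of $\mathsf H_1$ from $\mathsf H_0$ at one location is $-\frac12\sum_l\log(1-r_l^2)$. This is at most $\Delta$ when $\Delta\le1/2$.

For a signal $z_i$ with spectral density at least $P_0$,
$$\operatorname{Var}\sum_mv_m\bar z_i[m]\ge\frac4{\pi^2}P_0(\nu_i)\int_{-\nu_i}^{\nu_i}|\check v(T_i\omega)|^2d\omega\ge P_0(\nu_i)|v|^2 .$$
Hence $C_Y\succeq cI$ and $C_X\succeq c_0e^{-a\nu^2}I$.

Under $\mathsf H_1$,
$$\bar y[n]=\int K_n(t)x_j(t)\,dt+\bar\zeta[n],\qquad K_n(t)=\frac1{T_y}\int_{nT_y}^{(n+1)T_y}K(u-t)\,du .$$
The cosine integrates to zero over any interval of length $T_y$. Thus $|K_n|\le C\mu/M$, and $K_n$ is supported in an interval of length at most $3M$. For an observed window, $K_n(t)=0$ whenever $|t|\le M/2-T_0$, since the taper is then constant over the range of integration.

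The $n$th diagonal entry of $C_{YX}C_X^{-1}C_{XY}$ is the variance of the projection of $\int K_nx_j$ onto the span of $X$. It is at most $C\|K_n\|_2^2\le C\mu^2/M$. Since $Y$ has at most $2T_0/T_y$ entries,
$$N\Delta\le CNT_0M^{-2s-1}. \tag{10}$$

If $M\ge8T_0$, the support of $K_n$ is at distance at least $M/4$ from $[-T_0,T_0]$. Every entry of $C_{XY}$ is then at most $C\int_{|t|\ge M/4}\rho_0\le Ce^{-cM^2}$ in modulus. There are at most $C\nu T_0^2$ entries, so
$$N\Delta\le CN\nu T_0^2\,e^{a\nu^2-cM^2}. \tag{11}$$

Choose
$$M=C_1\min\big\{(NT_0)^{1/(2s+1)},\ T_0+\nu+\sqrt{\log N}\big\}$$
with $C_1$ large. Either (10) or (11) gives $N\Delta\le1/2$. By Pinsker's inequality, the two laws of the full data are at total variation distance at most $1/2$. In one of the models, any estimator therefore misses $\beta^*$ by at least half the separation with probability at least $1/4$. Its expected excess loss there is at least $cM^{-2s}$.

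The maximum of three nonnegative terms is at least a third of their sum. Combining this bound with Step 1 proves (b). ∎

### IIId Proof of Theorem 4

**Upper bound.** Apply the linear maps defining $D_j$ and $J_i$ along each axis, and weight the products $D_nJ_n$, $n\in\mathbb Z^p$, by the product of the one-dimensional weights. The computation in Lemma 3 factorises:
$$EV_{ji}=\int\prod_{l=1}^p\big[(1-\Phi(\tau_{i,l}\omega_l))\,W_l(\omega_l)\big]\,P_{ji}(\omega)\,d\omega .$$

By (9), the $W_l$ are uniformly bounded, so $|\prod_lW_l-1|\le C\sum_l|W_l-1|$. Under the product envelope, Lemmas 2 and 3 show that replacing $\prod_lW_l$ by $1$ costs at most $C(A+R^{-s})$. Expanding $\prod_l(1-\Phi)$ then gives $\rho_{ji}(0)$ and $2^p-1$ signed averages of $\rho_{ji}$ at lags of norm at least $M/2$. The bias is thus at most $C(A+M^{-s})$.

In (8) we now have $\sum_nq_n^2\le(9/R)^p$ and $C^J_{nn}\le(6\pi M)^p$. Replacing $P_{jj}$ by $\prod_lG(\omega_l)$ increases $C^D$ in the semidefinite order. It also turns $C^D$ into a Kronecker product of matrices that were bounded in Lemma 5, where only the envelope was used. Therefore
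$$E|\hat S_{ji}-\rho_{ji}(0)|^2\le C\Big(A^2+M^{-2s}+\frac{M^p}{NT_0^p}\Big).$$
Take $M=\lfloor\min\{T_0/4,(NT_0^p)^{1/(2s+p)}\}\rfloor$ and apply Lemma 1(b).

**Lower bound.** Use $P_0(\omega)=c_0e^{-a|\omega|^2}$, and choose a feature and an axis attaining $\nu$. In Step 1, place $f$ or $f^\flat$ on this axis and multiply by $e^{-a\omega_l^2}$ on each other axis. The covariances of the box averages factorise. So the two data laws still agree, and the variances still differ by at least $cA$.

In Step 2 take
$$K(t)=c_2M^{-s}\prod_l\cos(2\pi t_l/T_{y,l})\,\varphi(t_l/M).$$
Since $s\ge p$, we have $\|K\|_1\le2^pc_2\le1$ for small $c_2$. Membership in $\mathcal P$ and the separation $cM^{-s}$ follow as before.

The kernels $K_n$ factorise over the axes. They are bounded by $CM^{-s-p}$, are supported on a set of volume at most $(3M)^p$, and vanish on $\{\max_l|t_l|\le M/2-T_0\}$. Also $C_X\succeq c_0e^{-pa\nu'^2}I$. The estimates (10) and (11) become
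$$N\Delta\le CNT_0^pM^{-2s-p},\qquad N\Delta\le CN(\nu'T_0^2)^p\,e^{pa\nu'^2-cM^2},$$
the second for $M\ge8T_0$. Choose $M=C_1\min\{(NT_0^p)^{1/(2s+p)},\ T_0+\nu'+\sqrt{\log N}\}$ and conclude as in Step 3. ∎

## IV Discussion: Decay Rates and Scope

The two decay assumptions have separate roles. Decay in frequency fixes the error $A^2$ that no amount of data removes, and it matters only at the Nyquist frequency of the slowest feature. The constants on both sides of this term are independent of $T_y$.

Decay in time fixes how quickly that level is reached. Averaging the target erases the frequency $2\pi/T_y$, and the cross-spectrum there must be inferred from neighbouring frequencies. This produces the exponent $2s/(2s+1)$. For a Gaussian process that obeys the envelope and has Schwartz covariances, Theorem 3(a) applies with every $s$ and a suitable $\Gamma$. The exponent can then be taken arbitrarily close to one.

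Three limits should be noted.

- When $T_0$ is much smaller than $\nu+\sqrt{\log N}$, the middle terms of our upper and lower bounds differ. We have not determined the correct term in that range.
- The sharp rates are proved for Gaussian processes. Theorem 1 needs only fourth moments, but we do not claim that its remainder is optimal.
- The lower bounds concern the agnostic problem, in which the residual at $\beta^*$ may be correlated with the features at nonzero lags. They do not apply to the smaller model in which it is uncorrelated with them at every lag.
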